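# The Semiparametric Detection Threshold of a Source in Complex Elliptically Symmetric Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** According to the semiparametric Slepian-Bangs formula, $L$ Complex Elliptically Symmetric (CES) snapshots locate a source as accurately as $\xi L$ Gaussian ones, where $\xi$ depends only on the density generator. This paper asks how many snapshots are needed to notice the source when the generator is unknown. We consider $N$ sensors, $L\sim\alpha N$ independent zero-mean snapshots, and one source with unknown steering vector and fixed array signal-to-noise ratio $\gamma$. In the first part, under a bounded-variation condition that holds whenever $\xi$ stays bounded, we find the exact threshold on $\alpha$ for detection with vanishing error probabilities as $N\to\infty$. If the modular variate concentrates, or if the data are compound Gaussian, one test attains it without knowing the generator. In the second part, we evaluate the threshold. It lies between $1/(\gamma^2+(1+\gamma)^2)$ and the Gaussian value $1/\gamma^2$, and both ends are sharp. For data uniform in an ellipsoid, it equals $1/(2\gamma(1+\gamma))$. For a fixed radial profile with finite Fisher information, the Slepian-Bangs prediction $1/(\xi\gamma^2)$ is recovered as $\gamma\to0$.

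## I. Introduction

CES distributions are a standard model for non-Gaussian array data [1]. Their Slepian-Bangs formula is due to Besson and Abramovich [2]. Fortunati, Gini, Greco, Zoubir and Rangaswamy [3] derived its semiparametric version, in which the density generator $h$ is a nuisance function. Their bound for Direction of Arrival estimation is the Gaussian stochastic Cramér-Rao Bound divided by

$$\xi=\frac{E\{\mathcal Q^2\psi(\mathcal Q)^2\}}{N(N+1)},\qquad \psi=h'/h,$$

where $\mathcal Q$ is the second-order modular variate. The same bound holds when $h$ is known [4], [5]. For estimation, then, the generator rescales the number of snapshots, and not knowing it costs nothing.

These bounds presuppose that the source has been detected. For Gaussian data and an unknown steering vector, reliable detection starts at the Baik-Ben Arous-Péché (BBP) threshold $L/N=1/\gamma^2$ [6], [7]. Lower thresholds are known for noise with independent non-Gaussian entries [8], [9]. They rely on entrywise transformations, and hence on a preferred basis that spherical noise does not have. Robust eigenvalue methods for sources added to elliptical noise are analyzed in [10]. To our knowledge, the optimal threshold for a given generator in the model of [3] has not been determined.

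The aim of this paper is to determine it. The starting observation is that the norm of a CES snapshot is a noisy measurement of the energy that the snapshot has along the steering vector. The problem therefore combines a spiked covariance model with phase retrieval. This second source of information is negligible for compound Gaussian data, but substantial when the generator has sharp radial features. Theorem 1 gives the threshold, and Theorem 2 relates it to $\xi$. We also show that, for a fixed radial profile, knowing the generator removes the threshold altogether.

The closest results concern phase retrieval and generalized linear models. Mondelli and Montanari [11] obtained spectral thresholds and second-moment lower bounds, and our $1/\lambda$ is the analogue of their spectral threshold. Variational formulas like ours were predicted by the replica method [12] and proved in [13], [14] for measurement vectors independent of the hidden vector. That independence fails here, and detection also requires a contiguity statement. Our proofs borrow interpolation from [13], the cavity scheme from [15], the restriction of a second moment to small overlaps from [16], and decorrelation by a weak Gaussian observation from [17].

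*Notation:* Boldface denotes vectors and matrices. $D(\cdot\|\cdot)$ is the Kullback-Leibler divergence, $I(\cdot;\cdot)$ is mutual information, and $\mathsf I_k$ is the modified Bessel function. We write $\nu=CN(0,1)$. The symbols $d\mathbf v$ and $d\mathbf s$ stand for the uniform probability on the unit sphere of $\mathbb C^N$. For a random variable, $\|\cdot\|_2$ is the $L^2$ norm. Constants $C$ do not depend on $N$.

## II. CES distributions and the single-source model

A vector $\mathbf z\sim CES_N(\mathbf 0,\boldsymbol\Sigma,h)$ has probability density function (pdf) $|\boldsymbol\Sigma|^{-1}h(\mathbf z^H\boldsymbol\Sigma^{-1}\mathbf z)$. It can be written as $\sqrt{\mathcal Q}\,\boldsymbol\Sigma^{1/2}\mathbf u$, with $\mathbf u$ uniform on the unit sphere and independent of $\mathcal Q$ [1].

**Definition II.1.** The *radial profile* of $h$ is the pdf of $W=N\ln\mathcal Q$, namely

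$$p(w)=\frac{\pi^N}{N!}\,e^{w}h(e^{w/N}).$$

Every pdf on $\mathbb R$ is the profile of a generator in every dimension. Let $J=\int p'^2/p$, with $J=\infty$ if $p$ is not absolutely continuous. When $J<\infty$, the score $(p'/p)(W)=1+\mathcal Q\psi(\mathcal Q)/N$ has zero mean, so

$$\xi=\frac{N}{N+1}(1+J). \tag{1}$$

We allow the generator $h_N$, and its profile $p_N$, to vary with $N$.

**Assumption A.** The total variation of the function $p_N$ on $\mathbb R$ is at most a constant $B$.

Since $\int|p'|\le\sqrt J$, this holds whenever $\xi$ is bounded. It also allows jumps. It implies

$$\int|p_N(y-t)-p_N(y-t')|\,dy\le B|t-t'|. \tag{2}$$

Given $L$ independent CES snapshots with a common law, we test

$$\mathcal H_0:\ \boldsymbol\Sigma=\sigma^2\mathbf I_N\qquad\text{against}\qquad\mathcal H_1:\ \boldsymbol\Sigma=\sigma^2(\mathbf I_N+\gamma\mathbf v\mathbf v^H),\quad\|\mathbf v\|=1.$$

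Under $\mathcal H_0$ the generator is arbitrary. The detection probability is evaluated at the generator $h_N$. We absorb $\sigma^2$ into $\mathcal Q$, which only translates $W$, and we set $\beta=\gamma/(1+\gamma)$.

## III. The semiparametric detection threshold

The threshold is defined through a scalar model. Let $x\sim CN(0,1+\gamma)$, $g\sim\nu$ and $W\sim p$ be independent. For $m\in[0,1]$, put

$$y=W+\beta|x|^2,\qquad \omega=\sqrt m\,x+\sqrt{1-m}\,g,$$

$$\Psi(m)=D(P_{y,\omega}\|P_y\otimes\nu)=\gamma m-\ln(1+\gamma m)+I(\omega;y). \tag{3}$$

Finally, define $c(m)=-m-\ln(1-m)$ and

$$\boxed{\ \alpha_c(p,\gamma)=\inf_{0<m<1}\frac{c(m)}{\Psi(m)}\ },\qquad \lambda=E\big\{(E\{|x|^2\mid y\}-1)^2\big\}. \tag{4}$$

**Theorem 1.** Fix $\gamma>0$, let $L/N\to\alpha\in(0,\infty)$, and let Assumption A hold. Expectations involving $\mathbf v$ refer to the uniform law.

(a) Suppose $\alpha<\liminf\alpha_c(p_N,\gamma)$. There are source-free CES laws such that every test whose false alarm probability vanishes under them has vanishing average detection probability. Moreover, $E|\hat{\mathbf v}^H\mathbf v|^2\to0$ for every unit-norm estimator $\hat{\mathbf v}$.

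(b) Suppose $\alpha>\limsup\alpha_c(p_N,\gamma)$. There is a test with false alarm probability at most $e^{-\sqrt N}$ under every source-free CES law, whose detection probability tends to one uniformly in $\mathbf v$. Moreover, some unit-norm estimator has $\liminf E|\hat{\mathbf v}^H\mathbf v|^2>0$.

(c) One test, which does not depend on $h_N$, $\gamma$ or $\sigma^2$, has the detection properties in (b) whenever, in addition, one of the following holds:

- (i) $\mathcal Q/a_N\to1$ in probability for some constants $a_N$;
- (ii) the total variation of $p_N$ tends to zero.

The power of a unitarily invariant test does not depend on $\mathbf v$. For such tests, (a) therefore applies to every steering vector. The steps of the proof are:

- *A.* Construct the source-free model that mimics the alternative.
- *B.* Evaluate the information carried by one more observation.
- *C.* Prove impossibility below $\alpha_c$.
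- *D.* Prove detectability above $\alpha_c$.
- *E.* Remove the generator from the test.

The four lemmas are proved in the Appendix. The dependence of $p$, $\Psi$ and $\lambda$ on $N$ is left implicit.

### A. The least favorable source-free model

Describe a snapshot by $Y=N\ln\|\mathbf z\|^2$ and $\mathbf s=\mathbf z/\|\mathbf z\|$. Let $P_{\mathbf v}$ be its law under $\mathcal H_1$, and put

$$X=\sqrt N\,\mathbf v^H\mathbf s,\qquad \tau=-N\ln(1-\beta|X|^2/N).$$

Since $\mathcal Q=\|\mathbf z\|^2(1-\beta|\mathbf v^H\mathbf s|^2)$, we have $Y=W+\tau$. The direction $\mathbf s$ is independent of $W$ and has the angular Gaussian density $e^\tau/(1+\gamma)$ with respect to $d\mathbf s$. The pdf $q(y)=E\{p(y-\tau)\}$ of $Y$ does not depend on $\mathbf v$.

Let $P_0$ be the law under which $Y\sim q$ and $\mathbf s$ is uniform and independent of $Y$. This is a source-free CES law. The likelihood ratios of $P_{\mathbf v}$ to $P_0$, and of $P=\int P_{\mathbf v}^{L}d\mathbf v$ to $P_0^L$, are

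$$\ell_{\mathbf v}=\frac{e^{\tau}p(Y-\tau)}{(1+\gamma)q(Y)},\qquad \Lambda=\int\prod_{l=1}^L\ell_{\mathbf v}(\mathbf z_l)\,d\mathbf v. \tag{5}$$

We set $\ell_{\mathbf v}=1$ where $q(Y)=0$. Then $\int\ell_{\mathbf v}\,d\mathbf s=1$ for every $Y$, so $E\{\Lambda\}=1$ under *every* source-free CES law.

**Lemma 1.** The function $\Psi$ is convex on $[0,1]$. As $m\to0$, $\Psi(m)=\lambda m^2/2+O(m^3)$, uniformly in $p$. In particular, $\alpha_c\le1/\lambda$.

**Lemma 2.** Under $P_{\mathbf v}$, the variable $|X|^2$ has exponential tails uniformly in $N$, and the total variation distance between $(X,Y)$ and $(x,y)$ tends to zero. For some $\theta>0$, $E_0\{\ell_{\mathbf v}^{1+\theta}\}\le C$. The same bound holds for the likelihood ratio in (3). Hence $D(P_{\mathbf v}\|P_0)\le C$ and $\Psi\le C$.

### B. The information carried by one more observation

For a probability $\pi$ on the unit sphere, with mean $\bar{\mathbf v}$, define

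$$P_\pi=\int P_{\mathbf v}\,\pi(d\mathbf v),\qquad m(\pi)=\|\bar{\mathbf v}\|^2,\qquad \delta(\pi)=\iint|\mathbf v_1^H\mathbf v_2-m(\pi)|^2\,d\pi\,d\pi.$$

**Lemma 3.** Let $N\to\infty$ and $\delta(\pi)\to0$.

(i) $D(P_\pi\|P_0)=\Psi(m(\pi))+o(1)$.

(ii) Suppose that $\pi$ is supported in a subspace $V$ of dimension $n\ge\sqrt N$. Draw $\mathbf v\sim\pi$, and then a uniform unit vector $\mathbf e$ in $V\cap\mathbf v^\perp$. For each fixed $M$, the divergence of the law of $\mathbf e$ from the uniform law on the sphere of $V$ is at least $\min\{c(m(\pi)),M\}-o(1)$.

By boundedness and Markov's inequality, both statements hold in expectation for random $\pi$ with $E\{\delta(\pi)\}\to0$.

To make $\delta$ small, we use two identities [18], [19]. Let $\mathbf o_t=\sqrt t\,\mathbf w+\mathbf g$, where $\mathbf g\sim CN(\mathbf 0,\mathbf I)$ is independent of the input $\mathbf w$ and of any side information $\mathcal F$. Let $\mathbf K_t$ and $\tilde{\mathbf K}_t$ be the covariance and pseudo-covariance of $\mathbf w$ given $(\mathbf o_t,\mathcal F)$. Then

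$$\frac{d}{dt}I(\mathbf w;\mathbf o_t\mid\mathcal F)=E\operatorname{tr}\mathbf K_t,\qquad \frac{d}{dt}E\operatorname{tr}\mathbf K_t=-E\{\|\mathbf K_t\|_F^2+\|\tilde{\mathbf K}_t\|_F^2\}. \tag{6}$$

We use the first for inputs of finite variance and the second for bounded inputs.

Take $\mathbf w=\mathbf v$, with posterior $\pi_t$. Then $\operatorname{tr}\mathbf K_t=1-m(\pi_t)$, and (6) gives $\int_0^\infty E\|\mathbf K_t\|_F^2\,dt\le1$. Also,

$$\delta(\pi_t)=\|\mathbf K_t\|_F^2+2\bar{\mathbf v}^H\mathbf K_t\bar{\mathbf v}\le3\|\mathbf K_t\|_F.$$

Consequently, for any $\mathcal F$ and for $t$ uniform on any interval of length $\sqrt N$ in $[0,\infty)$,

$$E\{\delta(\pi_t)\}\le3N^{-1/4}. \tag{7}$$

### C. Below the threshold

Fix $\alpha<\alpha_1<\alpha_2<\liminf\alpha_c$. By Lemma 2, there is an $M$ such that, for all large $N$,

$$\alpha_2\Psi\le\min\{c,M\}\quad\text{on }[0,1]. \tag{8}$$

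*1) Trading snapshots against dimensions.* Starting from $V_1=\mathbb C\mathbf v$, build $V_1\subset\dots\subset V_N=\mathbb C^N$ by adding independent uniform directions. Let $O=(t,\mathbf o_t)$, with $t$ uniform on $[0,\sqrt N]$. Given $\mathbf v$, the subspaces, $O$ and the snapshots are independent. Define

$$A(n,k)=E\,D(P_{\mathbf z_{1:k}\mid V_n,O}\,\|\,P_0^k).$$

By convexity, $0\le A(n,k)\le Ck$. Let $\pi_{n,k}$ be the posterior of $\mathbf v$ given $(V_n,O,\mathbf z_{1:k})$.

The chain rule gives $A(n,k+1)-A(n,k)=E\,D(P_{\pi_{n,k}}\|P_0)$. These increments are nondecreasing in $k$, because $\pi_{n,k}$ is a martingale and $D$ is convex. By (7) and Lemma 3(i),

$$A(n,k)-A(n,k-1)\le E\,\Psi(m(\pi_{n,k}))+o(1). \tag{9}$$

Next, let $\iota_n=I(V_{n-1};O\mid V_n)$. The subspaces form a Markov chain, so $\sum_n\iota_n\le I(\mathbf v;O)\le\sqrt N$ and

$$A(n-1,k)-A(n,k)=I(V_{n-1};\mathbf z_{1:k}\mid V_n,O)=I(V_{n-1};\mathbf z_{1:k},O\mid V_n)-\iota_n.$$

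Describe $V_{n-1}$ by its unit normal in $V_n$, with a uniform phase. Given $V_n$, this normal is uniform in $V_n$. Given also $(\mathbf v,O,\mathbf z_{1:k})$, it is uniform in $V_n\cap\mathbf v^\perp$. Lemma 3(ii) therefore yields

$$A(n-1,k)-A(n,k)\ge E\min\{c(m(\pi_{n,k})),M\}-\iota_n-o(1). \tag{10}$$

The errors are uniform over $k\ge1$ and $n>n_0=\lceil\sqrt N\rceil$. Combining (8)–(10), we get

$$(1+\alpha_2)A(n,k)\le\alpha_2A(n,k-1)+A(n-1,k)+\iota_n+o(1). \tag{11}$$

Let $L_1=\lfloor\alpha_1N\rfloor$. Run a walk from $(N,L_1)$ that lowers $k$ by one with probability $\alpha_2/(1+\alpha_2)$ and lowers $n$ by one otherwise. Stop it when $k=0$ or $n=n_0$. Since $\alpha_1<\alpha_2$, it stops at $k=0$ with probability tending to one. It spends on average at most $1+\alpha_2$ steps at each value of $n$. Iterating (11) gives

$$A(N,L_1)\le o(1)\,CL_1+\sum_n\iota_n+o(N)=o(N).$$

*2) Vanishing overlap.* Since the increments are nondecreasing,

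$$E\,D(P_{\pi_{N,L}}\|P_0)\le A(N,L_1)/(L_1-L)\to0.$$

Lemma 3(i) and (3) then imply $m(\pi_{N,L})\to0$ in probability. For any $\pi$, we have $\|\int\mathbf v\mathbf v^Hd\pi\|_F^2=m(\pi)^2+\delta(\pi)$. Jensen's inequality removes the conditioning on $O$, and we obtain

$$E\|\mathbf R\|_F^2\to0,\qquad \mathbf R=E\{\mathbf v\mathbf v^H\mid\mathbf z_{1:L}\}. \tag{12}$$

Every unit-norm estimator satisfies $E|\hat{\mathbf v}^H\mathbf v|^2\le E\|\mathbf R\|_F$. This proves the second claim of (a).

*3) Contiguity.* Let $\ell^-_{\mathbf v}=\ell_{\mathbf v}1\{|X|^2\le\sqrt N\}$.

**Lemma 4.** There is a $\mu_0>0$ such that, uniformly for $\mu=|\mathbf v_1^H\mathbf v_2|^2\le\mu_0$,

$$E_0\{\ell^-_{\mathbf v_1}\ell^-_{\mathbf v_2}\}\le1+C/N+(\lambda+o(1))\mu+C\mu^2.$$

For a fixed $\epsilon\in(0,\mu_0]$, define

$$\Lambda_2=\iint1\{\mu\le\epsilon\}\prod_{l=1}^L\ell^-_{\mathbf v_1}(\mathbf z_l)\ell^-_{\mathbf v_2}(\mathbf z_l)\,d\mathbf v_1d\mathbf v_2.$$

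Under $d\mathbf v_1d\mathbf v_2$, the overlap $\mu$ has pdf $(N-1)(1-\mu)^{N-2}$. By Lemma 1, $\limsup\alpha\lambda<1$. Thus, for small $\epsilon$ and some $\eta>0$,

$$E_0\{\Lambda_2\}\le CN\int_0^\epsilon e^{(1-\eta)N\mu}e^{-(N-2)\mu}d\mu\le C.$$

The ratio $\Lambda_2/\Lambda^2$ is the probability that two posterior draws have $\mu\le\epsilon$ and pass all truncations. The posterior mean of $\mu$ is $\|\mathbf R\|_F^2$. So, by (12) and the tail bound in Lemma 2, the ratio tends to one in $P$-probability. For any rejection region $\mathcal R$,

$$P(\mathcal R)\le o(1)+E_0\{1_{\mathcal R}\sqrt{2\Lambda_2}\}\le o(1)+\sqrt{C\,P_0^L(\mathcal R)}.$$

This completes the proof of (a). ∎

### D. Above the threshold

Fix $\alpha_1$ with $\limsup\alpha_c<\alpha_1<\alpha$. For large $N$, choose $m_*\in(0,1)$ with $\alpha_1\Psi(m_*)\ge c(m_*)$. Since $\Psi\le C$, $m_*$ stays away from one. By Lemma 1, $\Psi/c=\lambda+O(m)$ uniformly, so a very small $m_*$ can be replaced by a small fixed value. Hence, for some $\eta>0$, we may assume

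$$m_*\le1-\eta,\qquad \alpha\Psi(m_*)-c(m_*)\ge4\eta. \tag{13}$$

Let $\rho$ be a subgradient of $\Psi$ at $m_*$. Then $0\le\rho\le C/\eta$. Define

$$G(k,t)=D\big(P_{\mathbf z_{1:k},\mathbf o_t}\|P_0^k\otimes\nu^N\big)=kD(P_{\mathbf v}\|P_0)+t-I(\mathbf v;\mathbf z_{1:k},\mathbf o_t).$$

If $\pi^{k,t}$ is the posterior given $(\mathbf z_{1:k},\mathbf o_t)$, then

$$\partial_tG=E\,m(\pi^{k,t})\in[0,1],\qquad G(k+1,t)-G(k,t)=E\,D(P_{\pi^{k,t}}\|P_0).$$

Put $t_k=t+\rho(L-k)$, and average over $t$ uniform on $[0,\sqrt N]$. A shift of $t$ by at most $\rho$ changes the average of a $[0,1]$-valued function by at most $\rho/\sqrt N$. With $m_k=m(\pi^{k,t_{k+1}})$, (7) and Lemma 3(i) give, uniformly in $k$,

$$E\{G(k+1,t_{k+1})-G(k,t_k)\}=E\{\Psi(m_k)-\rho m_k\}+o(1)\ge\Psi(m_*)-\rho m_*-o(1).$$

At one end of the path, $G(L,0)\ge G(L,t_L)-\sqrt N$. At the other, the capacity bound for the Gaussian channel gives

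$$G(0,t_0)\ge G(0,\rho L)\ge\rho L-N\ln(1+\rho L/N)\ge\rho Lm_*-Nc(m_*).$$

The last step is $\ln a\le a-1$ with $a=(1+\rho L/N)(1-m_*)$. Summing over $k$ and using (13), we find

$$E_P\{\ln\Lambda\}=G(L,0)\ge L\Psi(m_*)-Nc(m_*)-o(N)\ge3\eta N. \tag{14}$$

It remains to show that $\ln\Lambda$ concentrates. By unitary invariance, its law under $P_{\mathbf v}^L$ does not depend on $\mathbf v$. Deleting snapshot $l$ changes $\ln\Lambda$ by $\ln\bar\ell(\mathbf z_l)$, where $\bar\ell$ is the posterior average of $\ell_{\mathbf v}$ given the other snapshots. Under $P$, the conditional law of $\mathbf z_l$ is $\bar\ell P_0$. Apply the Efron-Stein inequality for fixed $\mathbf v$, and then average over $\mathbf v$. By Jensen's inequality and Lemma 2,

$$\operatorname{Var}(\ln\Lambda)\le L\,E\int\bar\ell\ln^2\bar\ell\,dP_0\le CL\big(1+E_0\{\ell_{\mathbf v}^{1+\theta}\}\big)\le CN.$$

Hence $\ln\Lambda\ge2\eta N$ with probability tending to one. The test $\Lambda>e^{\sqrt N}$ has the stated false alarm probability by Markov's inequality.

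Finally, the posterior $\pi^{L,0}$ is phase invariant, so it has $m=0$ and $\delta=\|\mathbf R\|_F^2$. By (14) and the monotonicity of the increments, $E\,D(P_{\pi^{L,0}}\|P_0)\ge3\eta N/L$. Lemma 3(i) then forces $\liminf E\|\mathbf R\|_F^2>0$. Since $\operatorname{tr}\mathbf R=1$, the largest eigenvalue of $\mathbf R$ is at least $\|\mathbf R\|_F^2$. Its eigenvector is the estimator required in (b). ∎

### E. A test that does not use the generator

Under $\mathcal H_0$, the variable $U=(1-|\mathbf v^H\mathbf s|^2)^{N-1}$ is uniform on $[0,1]$ and independent of $Y$. For $j\ge1$, let $\mathcal D_j$ be the finite set of pdfs on $[0,1]$ that are constant on $j$ equal subintervals and take values in $j^{-1}\mathbb Z$.

Draw a sequence $f=(f_i)_{i\in\mathbb Z}$ of uniform elements of $\mathcal D_j$. With probability $1/2$ they are independent, and otherwise they are all equal. Writing $E^{(j)}$ for the average over $f$, define

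$$\tilde\ell_{\mathbf v}=f_{\lfloor jY\rfloor}(U),\qquad \Lambda_f=\int\prod_l\tilde\ell_{\mathbf v}(\mathbf z_l)\,d\mathbf v,\qquad \Lambda^*=\sum_{j\ge1}2^{-j}E^{(j)}\{\Lambda_f\}.$$

The test is $\Lambda^*>e^{\sqrt N}$. Its false alarm bound follows from $E\{\Lambda^*\}=1$ under $\mathcal H_0$.

Fix a small $\epsilon>0$. We claim that, for some fixed $j$ and all large $N$, there is a deterministic $f$ with

$$E_{\mathbf v}\ln(\ell_{\mathbf v}/\tilde\ell_{\mathbf v})\le3\epsilon. \tag{15}$$

Under $P_{\mathbf v}$, the pdf of $(Y,U)$ is $e^\tau p(y-\tau)/(1+\gamma)$, where $\tau\to-\beta\ln u$ locally uniformly on $(0,1]$. By (2) and the tail bound, its average over squares of side $1/j$ approaches it in $L^1$ as $j,N\to\infty$. Let $\ell^{(j)}$ be the conditional pdf of $U$ given $Y$ under the averaged law. Then $E_0|\ell^{(j)}-\ell_{\mathbf v}|\to0$. In case (ii), $p(y-\tau)$ can first be replaced by $p(y)$, so $\ell^{(j)}$ can be taken free of $Y$.

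Obtain $\tilde\ell_{\mathbf v}$ by rounding $(1-\epsilon)\ell^{(j)}+\epsilon$ to $\mathcal D_j$, with error at most $1/j$. Then $\tilde\ell_{\mathbf v}/\ell_{\mathbf v}\ge1-2\epsilon$ with $P_{\mathbf v}$-probability tending to one. Moreover, $\tilde\ell_{\mathbf v}\ge\epsilon/2$ for large $j$. By Lemma 2, the positive part of $\ln(\ell_{\mathbf v}/\tilde\ell_{\mathbf v})$ is therefore uniformly integrable. This proves (15).

Data processing now gives $E_P\ln(\Lambda/\Lambda_f)\le3\epsilon L$. The negative part of this logarithm has mean at most one. By Markov's inequality and Section III-D,

$$\limsup P(\ln\Lambda_f<\eta N)\le3\alpha\epsilon/\eta.$$

Furthermore, $\Lambda^*\ge2^{-j-1}|\mathcal D_j|^{-d}\Lambda_f$. In case (ii) we can take $d=1$. In case (i), we take $d$ to be the number of distinct values of $\lfloor jY_l\rfloor$. All but $o_P(N)$ of the $Y_l$ then lie in an interval of length $o(N)$, so $d=o_P(N)$. Since $\epsilon$ is arbitrary and $\Lambda^*$ is unitarily invariant, (c) follows. ∎

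## IV. The threshold and the Slepian-Bangs coefficient

This section compares $\alpha_c$ with the BBP threshold and with the coefficient $\xi$.

**Theorem 2.** For every profile $p$ and every $\gamma>0$,

$$\frac1{\gamma^2+(1+\gamma)^2\min\{1,2\gamma^2J\}}\le\alpha_c\le\frac1\lambda<\frac1{\gamma^2}. \tag{16}$$

Over profiles of bounded variation, the infimum of $\alpha_c$ is $1/(\gamma^2+(1+\gamma)^2)$ and the supremum is $1/\gamma^2$. For a fixed $p$ with $J<\infty$,

$$\lim_{\gamma\to0}\gamma^2\alpha_c(p,\gamma)=\frac1{1+J}=\lim_{N\to\infty}\frac1\xi. \tag{17}$$

### A. The derivative of $\Psi$

Let $r=m(1+\gamma)/(1+\gamma m)$, so that $r\le(1+\gamma)m$ and $1-r=(1-m)/(1+\gamma m)$. Put

$$\check x=E\{x\mid\omega\}=\frac{\sqrt m(1+\gamma)}{1+\gamma m}\,\omega,\qquad e=x-\check x,\qquad \hat x=E\{x\mid\omega,|x|\}.$$

The error $e\sim CN(0,(1+\gamma)(1-r))$ is independent of $\omega$. Apply (6), with $t=m/(1-m)$, to $I(\omega;y)=I(\omega;x)-I(\omega;x\mid y)$. This gives

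$$\Psi'(m)=\frac{\gamma^2m}{1+\gamma m}+\frac{\|E\{e\mid\omega,y\}\|_2^2}{(1-m)^2}=\frac{\|E\{x\mid\omega,y\}-\sqrt m\,\omega\|_2^2}{(1-m)^2}, \tag{18}$$

where the second equality follows from orthogonality.

We also need a bound on $\hat x$. Consider (6) for a scalar input uniform on the unit circle. The posterior is a von Mises law, whose circular moments have moduli $A_k=\mathsf I_k/\mathsf I_0$. The Turán inequality $\mathsf I_0\mathsf I_2\le\mathsf I_1^2$ [20] gives

$$K=1-A_1^2,\qquad|\tilde K|=A_1^2-A_2\le\min\{K,A_1^2\}.$$

Hence $K^2+|\tilde K|^2\le K$, and (6) yields $E\{K_t\}\ge e^{-t}$. Applying this conditionally on $|x|$, we obtain

$$E\{|\hat x|^2\mid|x|\}\le|x|^2\big(1-e^{-m|x|^2/(1-m)}\big),\qquad \|\hat x\|_2^2\le(1+\gamma)r(2-r). \tag{19}$$

### B. The range of the threshold

Since $y$ is a function of $(|x|,W)$, (19) gives

$$\|E\{e\mid\omega,y\}\|_2^2\le\|\hat x\|_2^2-\|\check x\|_2^2\le(1+\gamma)r(1-r)\le(1+\gamma)^2m(1-m).$$

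If $J<\infty$, let $\varphi=p'/p$. Integration by parts against a test function of $(\omega,y)$, first in $e$ and then in $W$, shows that

$$E\{e\mid\omega,y\}=-\gamma(1-r)\,E\{\hat x\,\varphi(W)\mid\omega,y\}. \tag{20}$$

By (19), the squared norm of (20) is at most $2\gamma^2J(1+\gamma)^2m(1-m)^2$. Insert both bounds in (18) and compare with $c'(m)=m/(1-m)$. Integration proves the first inequality in (16).

The second inequality is Lemma 1. For the third, note that $\lambda=\gamma^2+\operatorname{Var}E\{|x|^2\mid y\}$. This variance is positive, because

$$E\{(|x|^2-1-\gamma)e^{\mathrm i\vartheta y}\}=E\{e^{\mathrm i\vartheta W}\}\,\frac{(1+\gamma)\,\mathrm i\gamma\vartheta}{(1-\mathrm i\gamma\vartheta)^2}$$

is nonzero for small $\vartheta\ne0$.

To see that both ends are sharp, take $W$ Gaussian. As its variance tends to infinity, $J\to0$. As its variance tends to zero, $\lambda\to\gamma^2+(1+\gamma)^2$. In both limits, the bounds on $\alpha_c$ in (16) meet.

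### C. The weak-source limit

Choose a bounded Lipschitz $f$ with $\|f(W)-\varphi(W)\|_2\le\epsilon$. By (19), both $\|\hat x\|_2$ and $\||x|^2\hat x\|_2$ are $O(\sqrt m)$, uniformly for $\gamma\le1$. In $L^2$, we therefore have

$$E\{\hat x\varphi(W)\mid\omega,y\}=f(y)E\{x\mid\omega,y\}+O(\epsilon\sqrt m)+O_f(\gamma\sqrt m).$$

By (20), $E\{x\mid\omega,y\}=\sqrt m\,\omega+O(\gamma\sqrt m)$ in $L^2$. Also, $\|f(y)\omega\|_2=\|f(W)\|_2+O_f(\gamma)$.

Letting $\gamma\to0$ and then $\epsilon\to0$ in (18) and (20) gives $\Psi'(m)=\gamma^2m(1+J+o(1))$, uniformly in $m\in(0,1)$. Since $\inf_m 2c(m)/m^2=1$, (17) follows. ∎

## V. Examples

### A. Compound Gaussian and generalized Gaussian data

For $h(t)\propto e^{-t^s}$, direct calculation gives $J=s/N$. A random texture adds an independent term to $W$, which cannot increase $J$. Thus $J\le1/N$ for every compound Gaussian law, including the $t$- and $K$-distributions.

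By (16), the threshold tends to $1/\gamma^2$ for these laws, and also for generalized Gaussian laws with $s=o(N)$. Case (ii) of Theorem 1(c) applies.

If $s=\kappa N$ with $\kappa>0$ fixed, the profile is fixed and case (i) applies. The threshold is then strictly below the BBP value, and it is asymptotic to $1/((1+\kappa)\gamma^2)$ as $\gamma\to0$.

### B. Data uniform in an ellipsoid

Let $h\propto1_{[0,1]}$, so that $p(w)=e^w1\{w<0\}$. The Slepian-Bangs formula does not apply, but Assumption A and case (i) hold. We show that

$$\alpha_c=\frac1{2\gamma(1+\gamma)}. \tag{21}$$

With respect to $dy\,\nu(dx)$, the density of $(y,x)$ is $e^y1\{\beta|x|^2>y\}/(1+\gamma)$. Hence $E\{|x|^2\mid y\}=1+y_+/\beta$. Since $E\{y_+^2\}=2\beta\gamma^2$, we get $\lambda=2\gamma(1+\gamma)$. It remains to prove $\Psi\le\lambda c$.

Let $k(t\mid\omega)$ and $S(t\mid\omega)$ be the pdf and the survival function of the squared modulus of a $CN(\sqrt m\,\omega,1-m)$ variable. Given $\omega$ and $y=\beta t$, the variable $x$ has this Gaussian law conditioned on $|x|^2>t$. For $t\le0$, its mean is $\sqrt m\,\omega$. For $t>0$, Gaussian integration by parts gives

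$$E\{x\mid\omega,y\}-\sqrt m\,\omega=(1-m)\,\frac{k(t\mid\omega)}{S(t\mid\omega)}\,E\{x\mid\omega,|x|^2=t\}.$$

With respect to $dt\,\nu(d\omega)$, the density of $(y/\beta,\omega)$ is $\beta e^{\beta t}S/(1+\gamma)$, and that of $(|x|^2,\omega)$ is $e^{\beta t}k/(1+\gamma)$. Thus (18) becomes

$$\Psi'(m)=\beta\,E\left\{\frac{k(|x|^2\mid\omega)}{S(|x|^2\mid\omega)}\,|\hat x|^2\right\}.$$

The pdf $k$ is $e^{-t/(1-m)}$ times a nondecreasing Bessel factor, so $k/S\le1/(1-m)$. By (19), $\Psi'(m)\le2\gamma r/(1-m)\le\lambda c'(m)$. This proves (21).

The following values of $L/N$ are computed from the closed forms.

| $\gamma$ | Compound Gaussian | Uniform in an ellipsoid | Infimum over profiles |
|---|---|---|---|
| 1 | 1 | 0.25 | 0.20 |
| 0.1 | 100 | 4.55 | 0.82 |
| 0.01 | 10000 | 49.5 | 0.98 |

### C. Data on several thin shells

The infimum in (4) cannot always be replaced by $1/\lambda$. For every $\gamma,\epsilon>0$, there is a profile of bounded variation with

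$$\lambda\le\gamma^2+\epsilon,\qquad \alpha_c\le2+\epsilon.$$

Take $W=aZ+bZ'$, where $Z$ is uniform on $\{1,\dots,n\}$ and $Z'$ is an independent uniform variable on $[0,1]$. Let $y_0=aZ+\beta|x|^2$. The integer part $T$ and the fractional part $T'$ of the exponential variable $\beta|x|^2/a$ are independent, and $y_0$ is equivalent to $(T+Z,T')$. Therefore

$$\lambda-\gamma^2\le\operatorname{Var}E\{|x|^2\mid y_0\}\le(a/\beta)^2\big(1+\operatorname{Var}E\{T\mid T+Z\}\big).$$

As $n\to\infty$, the pair $(T,T+Z)$ approaches $(T,Z)$ in total variation, so the last variance vanishes. Choosing $a$ small and then $n$ large gives the first bound, for every $b$.

Next, $E(|x|-|\check x|)^2\le(1+\gamma)(1-m)$. The Gaussian maximum entropy bound then gives

$$I(\omega;y_0)\ge I(\omega;|x|)-\ln n\ge-\tfrac12\ln(1-m)-C-\ln n.$$

Choose $m$ close to one and then $b$ small. Lower semicontinuity of mutual information gives $c(m)/\Psi(m)\le2+\epsilon$.

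### D. The cost of not knowing the generator

Suppose that the profile $p$ is fixed, known and common to both hypotheses, while $\sigma^2$ is unknown. Choose $\vartheta\ne0$ with $a=|E\{e^{\mathrm i\vartheta W}\}|>0$. The statistic $|L^{-1}\sum_le^{\mathrm i\vartheta Y_l}|$ does not depend on $\sigma^2$. It converges in probability to $a$ under $\mathcal H_0$, and to $a/\sqrt{1+\gamma^2\vartheta^2}$ under $\mathcal H_1$.

With a known profile, detection is therefore possible as soon as $L\to\infty$, however slowly compared with $N$. With an unknown generator and a profile of bounded variation, Theorem 1 requires $(\alpha_c-o(1))N$ snapshots.

## VI. Conclusion

Under Assumption A, we have determined the number of snapshots per sensor needed to detect one source with unknown steering vector in CES data with unknown generator. For a fixed profile of finite Fisher information, the Slepian-Bangs coefficient gives this threshold in the weak-source limit. At finite signal-to-noise ratio, the threshold is given by the variational formula (4). In contrast with the estimation bound of [3], it can depend drastically on whether the generator is known.

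Several questions remain open. Our tests integrate over the sphere, and we make no claim about their computational cost. We have not treated the critical case $\alpha=\alpha_c$ or several sources. We also do not know whether $\alpha_c=1/\lambda$ for every log-concave profile.

## Appendix: Proofs of the lemmas

*Proof of Lemma 1.* With $H$ denoting differential entropy, $\Psi(m)=\gamma m+\ln(\pi e)-H(\omega\mid y)$. Costa's theorem [21] states that $\mathcal N(t)=\exp H(x+\sqrt t\,g)$ is concave in $t$, for any complex $x$ of finite variance independent of $g$. Apply it conditionally on $y$. The perspective $m\,\mathcal N((1-m)/m)$ is concave in $m$, and so is its logarithm. Thus $\Psi$ is convex on $(0,1)$. Convexity extends to $m=1$ because $\Psi(m)\le\Psi(1)$ by data processing, and to $m=0$ by the expansion below.

The likelihood ratio in (3), at the point $(y,w)$, is $E\{\mathcal K_m(|x|^2,|w|^2)\mid y\}$, where

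$$\mathcal K_m(a,b)=\frac{e^{-m(a+b)/(1-m)}}{1-m}\,\mathsf I_0\!\left(\frac{2\sqrt{mab}}{1-m}\right).$$

The function $\mathsf I_0(2\sqrt u)=\sum_k u^k/k!^2$ and its first two derivatives are at most $e^{2\sqrt u}$. Taylor's formula gives, for $m\le1/2$,

$$|\mathcal K_m(a,b)-1-m(a-1)(b-1)|\le Cm^2(1+a+b)^4e^{C\sqrt m(a+b)}. \tag{22}$$

Conditional expectation contracts $L^3$. For small $m$, the likelihood ratio is therefore

$$1+m(E\{|x|^2\mid y\}-1)(|w|^2-1)+O(m^2)$$

in $L^3(P_y\otimes\nu)$, uniformly in $p$. The expansion of $\Psi$ follows from the inequality $|u\ln u-(u-1)-(u-1)^2/2|\le|u-1|^3$ for $u\ge0$. ∎

*Proof of Lemma 2.* Put $T_0=N|\mathbf v^H\mathbf u|^2$. Then $\Pr(T_0>t)\le e^{-t/2}$ for $N\ge2$, while $|X|^2\le(1+\gamma)T_0$ and $\tau\le\gamma T_0$. This gives the tail bound.

The pdf of $X$ converges pointwise to that of $x$, and $\tau-\beta|X|^2\to0$ uniformly on bounded sets. Scheffé's lemma and (2) give the total variation statement.

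Let $p_k^*(y)=\sup_{k-1\le t\le k}p(y-t)$. Assumption A gives $\int p_k^*\le1+B$. Hence $p^*=\sum_{k\ge1}k^{-2}p_k^*$ has integral at most $2(1+B)$, and

$$\ell_{\mathbf v}\le e^\tau(1+\tau)^2\,\frac{p^*(Y)}{q(Y)},\qquad E_{\mathbf v}\left\{\frac{p^*(Y)}{q(Y)}\right\}\le2(1+B).$$

For small $\theta$, the Cauchy-Schwarz inequality gives $E_0\{\ell_{\mathbf v}^{1+\theta}\}=E_{\mathbf v}\{\ell_{\mathbf v}^\theta\}\le C$. The same argument, with $\tau=\beta|x|^2$, covers (3) at $m=1$. Jensen's inequality covers $m<1$. ∎

*Proof of Lemma 3.* By passing to subsequences, we may assume that $m=m(\pi)$ converges. Since $\delta(\pi)\to0$, both $\mathbf v_1^H\mathbf v_2-m$ and $\bar{\mathbf v}^H\mathbf v_1-m$ tend to zero in probability for independent draws from $\pi$.

(i) We first truncate the divergences. Let $\Phi_M(a,b)=\sup_{|t|\le M}\{ta-(e^t-1)b\}$, which is Lipschitz in $(a,b)$. For pdfs $f_1,f_0$, take $t$ to be $\ln(f_1/f_0)$ clipped at $\pm M$. This gives

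$$0\le D(f_1\|f_0)-\int\Phi_M(f_1,f_0)\le e^{-M}+\int f_1\big(\ln(f_1/f_0)-M\big)_+.$$

By Lemma 2 and Jensen's inequality, the right side vanishes uniformly as $M\to\infty$ for both divergences in (i). It therefore suffices to compare the truncated integrals, which are Lipschitz in $L^1$.

Define the $L^1(dy)$-valued functions

$$F_N(X)=\frac{e^\tau p(\cdot-\tau)}{1+\gamma},\qquad F(x)=\frac{e^{\beta|x|^2}p(\cdot-\beta|x|^2)}{1+\gamma}.$$

The density of $P_\pi$ with respect to $dy\,d\mathbf s$ is $\int F_N(\sqrt N\mathbf v^H\mathbf s)\,\pi(d\mathbf v)$. By symmetry of the Gaussian kernel, the density of $(y,\omega)$ with respect to $dy\,\nu(d\omega)$ is $E_gF(\sqrt m\,\omega+\sqrt{1-m}\,g)$. The two reference densities are the pdfs of $Y$ and $y$, whose $L^1$ distance vanishes.

By (2), on every disc $F$ is uniformly Lipschitz and $F_N-F\to0$ uniformly. The mass outside a large disc is uniformly small. Given $\epsilon>0$, a partition of unity therefore provides a finite sum $\sum_i\chi_i(x)F(x_i)$ that is within $\epsilon$ of $F_N$ in $L^1(dy\,d\mathbf s)$ and of $F$ in $L^1(dy\,d\nu)$, for all large $N$. The points $x_i$ and the continuous, compactly supported functions $\chi_i$ do not depend on $N$. Averaging over $\pi$ or $g$ does not increase these errors.

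For uniform $\mathbf s$, the vector $\sqrt N(\mathbf v_1^H\mathbf s,\mathbf v_2^H\mathbf s,\bar{\mathbf v}^H\mathbf s)$ has the same weak limit as

$$(\sqrt m\,g_0+\sqrt{1-m}\,g_1,\ \sqrt m\,g_0+\sqrt{1-m}\,g_2,\ \sqrt m\,g_0),$$

with independent $g_0,g_1,g_2\sim\nu$. Expanding the square shows that

$$\int\left|\int\chi_i(\sqrt N\mathbf v^H\mathbf s)\,\pi(d\mathbf v)-E_g\chi_i\big(\sqrt N\bar{\mathbf v}^H\mathbf s+\sqrt{1-m}\,g\big)\right|^2d\mathbf s\to0.$$

Finally, $\sqrt N\bar{\mathbf v}^H\mathbf s$ is $\sqrt m$ times a variable that converges to $\nu$ in total variation. The two truncated integrals thus differ by $O_M(\epsilon)+o(1)$, which proves (i).

(ii) There is nothing to prove if $m\to0$. Otherwise, let $m\to m_\infty>0$. The projection of $\bar{\mathbf v}/\sqrt m$ on $V\cap\mathbf v^\perp$ has squared norm tending to $1-m_\infty$ in probability. Hence $\sqrt{n/m}\,\bar{\mathbf v}^H\mathbf e$ converges in law to $CN(0,1-m_\infty)$. For $\mathbf e$ uniform in $V$, it converges to $\nu$. The claim follows from data processing, lower semicontinuity of $D$, and $D(CN(0,1-m_\infty)\|\nu)=c(m_\infty)$. ∎

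*Proof of Lemma 4.* Let $b_i=|\mathbf v_i^H\mathbf s|^2$, $T_i=Nb_i$ and $\Delta=(1-\mu)(1-b_1)(1-b_2)$. Under $P_0$, the joint pdf of $(\mathbf v_1^H\mathbf s,\mathbf v_2^H\mathbf s)$, divided by the product of its marginals, is

$$\frac{N-2}{(N-1)\Delta}\left(1+\frac{2\sqrt{\mu b_1b_2}\cos\phi-\mu(b_1+b_2)-(1-\mu)b_1b_2}{\Delta}\right)_+^{N-3}, \tag{23}$$

where $\phi$ is the relative phase. The function $\ell_{\mathbf v}$ is the ratio of the conditional pdf of $X$ given $Y$ under $P_{\mathbf v}$ to its pdf under $P_0$. Hence $E_0\{\ell^-_{\mathbf v_1}\ell^-_{\mathbf v_2}\}$ is the expectation of (23) on the event $T_1,T_2\le\sqrt N$. In this expectation, $T_1,T_2$ are conditionally independent copies of $|X|^2$ given $Y$ under $P_{\mathbf v}$, and $\phi$ is uniform and independent of them.

Use $(1+u)_+\le e^u$ and average over $\phi$. With $\kappa=(N-3)/(N\Delta)$, the result is at most

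$$\Gamma(\mu)=\Delta^{-1}e^{-\kappa\mu(T_1+T_2)}\,\mathsf I_0\big(2\kappa\sqrt{\mu T_1T_2}\big).$$

On the truncation event, $(1-\mu)\kappa$ and $(1-\mu)/\Delta$ are $1+o(1)$ and do not depend on $\mu$. Consequently,

$$\Gamma(0)\le1+C(T_1+T_2)/N,\qquad \Gamma'(0)=(T_1-1)(T_2-1)+o(1)(1+T_1+T_2)^2,$$

and the Taylor remainder obeys the bound in (22). By Lemma 2, its expectation is $O(\mu^2)$ for $\mu\le\mu_0$ small enough.

It remains to identify the linear term. We have

$$E\{(T_1-1)(T_2-1)\}=\sup_fE\{2(|X|^2-1)f(Y)-f(Y)^2\}.$$

Restricting to $|f|\le M$ changes this supremum by $O(M^{-2})$, and the same is true for the scalar model. The total variation statement and the tail bound in Lemma 2 then show that it equals $\lambda+o(1)$. ∎

## References

[1] E. Ollila, D. E. Tyler, V. Koivunen and H. V. Poor, "Complex elliptically symmetric distributions: Survey, new results and applications," *IEEE Trans. Signal Process.*, 2012.

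[2] O. Besson and Y. I. Abramovich, "On the Fisher information matrix for multivariate elliptically contoured distributions," *IEEE Signal Process. Lett.*, 2013.

[3] S. Fortunati, F. Gini, M. S. Greco, A. M. Zoubir and M. Rangaswamy, "Semiparametric CRB and Slepian-Bangs formulas for complex elliptically symmetric distributions," arXiv:1902.09541, 2019.

[4] H. Abeida and J.-P. Delmas, "Slepian-Bangs formula and Cramér-Rao bound for circular and non-circular complex elliptical symmetric distributions," *IEEE Signal Process. Lett.*, 2019.

[5] S. Fortunati, J.-P. Delmas and E. Ollila, "Nuisance parameters and elliptically symmetric distributions: A geometric approach to parametric and semiparametric efficiency," arXiv:2506.23213, 2025.

[6] J. Baik, G. Ben Arous and S. Péché, "Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices," *Ann. Probab.*, 2005.

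[7] A. Onatski, M. J. Moreira and M. Hallin, "Asymptotic power of sphericity tests for high-dimensional data," *Ann. Statist.*, 2013.

[8] A. Perry, A. S. Wein, A. S. Bandeira and A. Moitra, "Optimality and sub-optimality of PCA I: Spiked random matrix models," *Ann. Statist.*, 2018.

[9] J. H. Jung, H. W. Chung and J. O. Lee, "Detection of signal in the spiked rectangular models," arXiv:2104.13517, 2021.

[10] R. Couillet, "Robust spiked random matrices and a robust G-MUSIC estimator," *J. Multivariate Anal.*, 2015.

[11] M. Mondelli and A. Montanari, "Fundamental limits of weak recovery with applications to phase retrieval," *Found. Comput. Math.*, 2019.

[12] P. Reimann and C. Van den Broeck, "Learning by examples from a nonuniform distribution," *Phys. Rev. E*, 1996.

[13] J. Barbier, F. Krzakala, N. Macris, L. Miolane and L. Zdeborová, "Optimal errors and phase transitions in high-dimensional generalized linear models," *Proc. Natl. Acad. Sci. USA*, 2019.

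[14] A. Maillard, B. Loureiro, F. Krzakala and L. Zdeborová, "Phase retrieval in high dimensions: Statistical and computational phase transitions," *NeurIPS*, 2020.

[15] M. Aizenman, R. Sims and S. L. Starr, "Extended variational principle for the Sherrington-Kirkpatrick spin-glass model," *Phys. Rev. B*, 2003.

[16] A. Coja-Oghlan, C. Efthymiou, N. Jaafari, M. Kang and T. Kapetanopoulos, "Charting the replica symmetric phase," *Commun. Math. Phys.*, 2018.

[17] A. El Alaoui and A. Montanari, "An information-theoretic view of stochastic localization," *IEEE Trans. Inf. Theory*, 2022.

[18] D. Guo, S. Shamai and S. Verdú, "Mutual information and minimum mean-square error in Gaussian channels," *IEEE Trans. Inf. Theory*, 2005.

[19] M. Payaró and D. P. Palomar, "Hessian and concavity of mutual information, differential entropy, and entropy power in linear vector Gaussian channels," *IEEE Trans. Inf. Theory*, 2009.

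[20] V. R. Thiruvenkatachar and T. S. Nanjundiah, "Inequalities concerning Bessel functions and orthogonal polynomials," *Proc. Indian Acad. Sci. A*, 1951.

[21] M. H. M. Costa, "A new entropy power inequality," *IEEE Trans. Inf. Theory*, 1985.
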